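\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\TV}{\mathrm{d}_{TV}}

\title{On the proof of uniform continuity of posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15}
\keywords{Bayes formula, Bayesian well-posedness, total variation distance}

\begin{document}

\begin{abstract}
We prove the theorem of Dolera and Mainini on uniform continuity of the posterior distribution, with its original hypotheses and constant, by enlarging one denominator in the Bayes formula. The argument needs neither an estimate of the increment of the marginal density nor a representation formula for the total variation distance.
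\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

A Bayesian inference is called \emph{well-posed} when a small error in the data produces a small error in the posterior distribution. Dolera and Mainini \cite[Theorem 2.1]{DM} gave a quantitative criterion for this property: where the marginal density is bounded away from zero, the posterior inherits the modulus of continuity of the likelihood. The purpose of this note is to simplify the proof.

Continuous versions of conditional distributions were studied in \cite{Z}. For inverse problems, the theory of well-posedness was developed in \cite{St} and pursued in \cite{L,Sp,CL}. Lipschitz estimates for general probability kernels, chiefly in Wasserstein distances, can be found in \cite{DM2}.

The setting is that of \cite{DM}, and consists of:
\begin{itemize}
\item a metric space $(\X,\ud_\X)$ of observations, carrying a $\sigma$-finite Borel measure $\lambda$;
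\item a measurable space $(\Theta,\T)$ of parameters, carrying a probability measure $\pi$, the \emph{prior} (in \cite{DM} this space is Polish, which will not be needed);
\item a jointly measurable \emph{likelihood} $f(x\mid\theta)\ge0$, which for each $\theta$ is a probability density in $x$ with respect to $\lambda$.
\end{itemize}
The \emph{marginal density} and the \emph{posterior} are
\[
\rho(x):=\int_\Theta f(x\mid\theta)\,\pi(\ud\theta),
\qquad
\pi(B\mid x):=\frac{1}{\rho(x)}\int_B f(x\mid\theta)\,\pi(\ud\theta),\quad B\in\T.
\]
As is tacit in \cite{DM}, the posterior is considered only at points where this formula makes sense, that is, where $0<\rho(x)<+\infty$. For a set $K$ of such points and a modulus of continuity $w$, the estimate to be proved is
\begin{equation}\label{eq:main}
\TV\big(\pi(\cdot\mid x),\pi(\cdot\mid y)\big)
:=\sup_{B\in\T}\big|\pi(B\mid x)-\pi(B\mid y)\big|
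\le L_w(K)\,w(\ud_\X(x,y))\qquad\forall\,x,y\in K.
\end{equation}

Let us describe the earlier arguments. The one obstacle is that the two posteriors have different denominators. In \cite{DM}, the distance $\TV$ is written in dual form over continuous test functions, the increments of the numerator and of $\rho$ are bounded separately, and the two bounds are recombined. The shortest written proof that we know is the $L^1$ version of this scheme. With $f_x:=f(x\mid\cdot)$ and $\|\cdot\|$ the norm of $L^1(\pi)$, it runs
\begin{equation}\label{eq:old}
\begin{aligned}
2\,\TV\big(\pi(\cdot\mid x),\pi(\cdot\mid y)\big)
&=\Big\|\frac{f_x}{\rho(x)}-\frac{f_y}{\rho(y)}\Big\|
\le\frac{\|f_x-f_y\|}{\rho(x)}+\Big|\frac1{\rho(x)}-\frac1{\rho(y)}\Big|\,\|f_y\|\\
&=\frac{\|f_x-f_y\|+|\rho(x)-\rho(y)|}{\rho(x)}
\le\frac{2\,\|f_x-f_y\|}{\rho(x)},
\end{aligned}
\end{equation}
after which the hypotheses are inserted. See \cite[Lemma 3.1]{R} and, for bounded likelihoods, \cite[Theorem 8]{Sp} and \cite[Proposition 3.5]{CL}. The underlying norm inequality goes back to Massera and Sch\"affer \cite{MS}. A variant, based on the centering of test functions familiar from Feynman--Kac models \cite{D}, gathers the two increments under one integral. One then verifies that $\rho(x)[\pi(B\mid x)-\pi(B\mid y)]=\int(\mathbf 1_B-\pi(B\mid y))(f_x-f_y)\,\ud\pi$ and bounds the centered indicator.

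All these arguments are elementary, and all of them keep track of the increment of $\rho$. We observe that this is unnecessary. If $\rho(x)\ge\rho(y)$, the difference between the denominators works in favor of an \emph{upper} bound for $\pi(B\mid x)-\pi(B\mid y)$, and an upper bound valid for every $B$ is enough. The four steps of \eqref{eq:old} are thus replaced by one comparison of fractions and a passage to complements.

The ingredients are not new. The ordering of the denominators is used in \cite{R}, and the reduction to one-sided bounds is standard. Related estimates for perturbations of the \emph{prior} appear in \cite[Lemma 3.6]{K} and \cite[Theorem 14]{WG}. As we recall it, K\"unsch's lemma also relies on one-sided differences and on the larger denominator; we have not compared our argument with the proofs of these two results. Our contribution is the short derivation of \eqref{eq:main} given next, and we claim no new inequality.

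\section{Continuity with respect to the data}

Throughout, $w:[0,+\infty)\to[0,+\infty)$ is a \emph{modulus of continuity}: it is continuous, strictly increasing and vanishes at $0$. For $K\subseteq\X$ and $g:K\to\mathbb R$, we write
\[
|g|_{C^w(K)}:=\sup_{x,y\in K,\ x\ne y}\frac{|g(x)-g(y)|}{w(\ud_\X(x,y))}.
\]

\begin{theorem}[Dolera and Mainini]\label{thm:main}
In the setting of Section \ref{sect:intro}, let $K\subseteq\X$ and $w$ be such that
\[
R(K):=\inf_K\rho>0
\qquad\text{and}\qquad
A_{w,f,\pi,K}:=\int_\Theta|f(\cdot\mid\theta)|_{C^w(K)}\,\pi(\ud\theta)<+\infty.
\]
Then \eqref{eq:main} holds with $L_w(K)=A_{w,f,\pi,K}/R(K)$.
\end{theorem}

\begin{proof}
By symmetry, assume $\rho(x)\ge\rho(y)$. Replacing the denominator $\rho(y)$ by $\rho(x)$ cannot increase $\pi(B\mid y)$. Hence, for every $B\in\T$,
\begin{equation}\label{eq:key}
\pi(B\mid x)-\pi(B\mid y)
\le\frac1{\rho(x)}\int_B\big(f(x\mid\theta)-f(y\mid\theta)\big)\,\pi(\ud\theta)
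\le\frac{A_{w,f,\pi,K}}{R(K)}\,w(\ud_\X(x,y)),
\end{equation}
where the second inequality holds because the integrand is at most $|f(\cdot\mid\theta)|_{C^w(K)}\,w(\ud_\X(x,y))$ and $\rho(x)\ge R(K)$. Passing from $B$ to $\Theta\setminus B$ changes the sign of the left-hand side, so its absolute value obeys the same final bound.
\end{proof}

\begin{remark}
The proof uses only the definition of $\TV$, and involves no topology on $\Theta$. The two corollaries in \cite[Section 2]{DM} are obtained by inserting bounds for $R(K)$ or $A_{w,f,\pi,K}$ into the theorem, so their derivation is unchanged.
\end{remark}

The rest of the note is not needed for Theorem \ref{thm:main}; it shows that the simplification costs no precision. We first record what is obtained by stopping halfway in \eqref{eq:key}. Here $t^+:=\max\{t,0\}$.

\begin{corollary}\label{cor:onesided}
If $0<\rho(y)\le\rho(x)<+\infty$, then
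\begin{equation}\label{eq:onesided}
\TV\big(\pi(\cdot\mid x),\pi(\cdot\mid y)\big)
\le\frac1{\rho(x)}\int_\Theta(f_x-f_y)^+\,\ud\pi.
\end{equation}
\end{corollary}

\begin{proof}
The first inequality in \eqref{eq:key} used only $\rho(x)\ge\rho(y)$. For every $B$, the middle term of \eqref{eq:key} is at most the right-hand side of \eqref{eq:onesided}. Pass to complements as before.
\end{proof}

Since $2t^+=|t|+t$, the right-hand side of \eqref{eq:onesided} equals $\big(\|f_x-f_y\|+\rho(x)-\rho(y)\big)/(2\rho(x))$. We therefore also recover the sharper intermediate bound in \eqref{eq:old}, which is stated in \cite[(3.3)]{CL} and \cite[(5)]{R}.

\section{Examples}

\subsection{An exponential model}

Take $\X=[0,+\infty)$ with Lebesgue measure, $\Theta=(0,+\infty)$, $f(x\mid\theta)=\theta e^{-\theta x}$ and $\pi(\ud\theta)=e^{-\theta}\ud\theta$, so that $\rho(x)=(1+x)^{-2}$. For $K=[0,M]$ and $w(r)=r$, we have $|f(\cdot\mid\theta)|_{C^w(K)}=\theta^2$, and Theorem \ref{thm:main} gives the constant $2(1+M)^2$. It is pointed out in \cite[Section 3.1]{DM} that the best constant stays bounded as $M\to+\infty$. Corollary \ref{cor:onesided} detects this. For $x\le y$ we have $f_x\ge f_y$, whence
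\[
\TV\big(\pi(\cdot\mid x),\pi(\cdot\mid y)\big)
\le1-\frac{\rho(y)}{\rho(x)}
=1-\Big(\frac{1+x}{1+y}\Big)^2
\le\frac{2(y-x)}{1+y}\le2(y-x).
\]

\subsection{A model for which the constant is optimal}

Take $K=\X=[0,1]$ with Lebesgue measure, $w(r)=r$, the uniform prior on $\Theta=\{0,1\}$, and $f(x\mid0)=1$, $f(x\mid1)=2x$. Then $\rho(x)=\frac12+x$, $R(K)=\frac12$ and $A_{w,f,\pi,K}=1$, so that $L_w(K)=2$. On the other hand, $\pi(\{1\}\mid x)=2x/(1+2x)$, and therefore
\[
\lim_{x\downarrow0}\frac{\TV\big(\pi(\cdot\mid x),\pi(\cdot\mid0)\big)}{x}
=\lim_{x\downarrow0}\frac2{1+2x}=2.
\]
Thus Theorem \ref{thm:main} becomes false if its constant is multiplied by any factor smaller than $1$.

\begin{thebibliography}{99}

\bibitem{CL} N. Cvetkovi\'c and H. C. Lie, \emph{Upper and lower bounds for local Lipschitz stability of Bayesian posteriors}, arXiv:2505.23541 (2025).

\bibitem{D} P. Del Moral, \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}, Springer, New York, 2004.

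\bibitem{DM} E. Dolera and E. Mainini, \emph{On uniform continuity of posterior distributions}, arXiv:1909.10197 (2019).

\bibitem{DM2} E. Dolera and E. Mainini, \emph{Lipschitz continuity of probability kernels in the optimal transport framework}, arXiv:2010.08380 (2020).

\bibitem{K} H. R. K\"unsch, \emph{State space and hidden Markov models}, in: Complex Stochastic Systems, Chapman \& Hall/CRC, Boca Raton, 2001, 109--173.

\bibitem{L} J. Latz, \emph{On the well-posedness of Bayesian inverse problems}, SIAM/ASA J. Uncertain. Quantif. \textbf{8} (2020), 451--482.

\bibitem{MS} J. L. Massera and J. J. Sch\"affer, \emph{Linear differential equations and functional analysis, I}, Ann. of Math. \textbf{67} (1958), 517--573.

\bibitem{R} A. Rajput, \emph{Statistical stability and linear response for suspension measures under base and roof perturbations}, arXiv:2611.03863 (2026).

\bibitem{Sp} B. Sprungk, \emph{On the local Lipschitz stability of Bayesian inverse problems}, Inverse Problems \textbf{36} (2020), 055015; arXiv:1906.07120.

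\bibitem{St} A. M. Stuart, \emph{Inverse problems: a Bayesian perspective}, Acta Numer. \textbf{19} (2010), 451--559.

\bibitem{WG} L. Wang and A. A. Gorodetsky, \emph{A global Lipschitz stability perspective for understanding approximate approaches in Bayesian sequential learning}, arXiv:2507.20379 (2025).

\bibitem{Z} S. Zabell, \emph{Continuous versions of regular conditional distributions}, Ann. Probab. \textbf{7} (1979), 159--165.

\end{thebibliography}

\end{document}
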